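# The Approximability of All-or-Nothing Generalized Assignment on Identical Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *all-or-nothing generalized assignment problem* (AGAP), items with sizes and bin-dependent utilities come in groups. The items of a group must go to distinct bins, and their utility counts only if the whole group is packed. Adany et al. gave a constant-factor approximation for $m$ identical bins, provided that no group has more than $m/2$ items. We determine the approximability of AGAP on identical bins without this restriction.

Our main result is a randomized polynomial-time $2^{O(\sqrt{\log m})}$-approximation, together with a matching lower bound. Under the Gap Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $2^{o(\sqrt{\log m})}$, even if all items have the same utility in all bins. The Exponential Time Hypothesis alone rules out every constant ratio. (For randomized algorithms we assume the randomized hypotheses.)

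In contrast, we show that a randomized *quasi-polynomial* time algorithm achieves a constant ratio on all instances with identical bins.

## 1 Introduction

A broadcaster who sells an advertising campaign is paid only if all of its ads are aired. The ads differ in length, their value depends on the audience of the commercial break, and two ads of one campaign should not share a break. Adany et al. [1] modeled the choice and scheduling of campaigns by the following problem.

Write $[k]=\{1,\dots,k\}$. An instance $I$ of *all-or-nothing GAP* (AGAP) has $m$ bins and $N$ items, which form disjoint groups $G_1,\dots,G_n$. Item $\ell$ has a size $s_\ell>0$, and a utility $a_{\ell j}\ge 0$ for each bin $j\in[m]$. A solution chooses some groups and assigns all of their items to bins. No bin may exceed its capacity or receive two items of one group. The objective is to maximize the total utility of the assigned items. The special case in which utilities do not depend on the bin is *all-or-nothing group packing*.

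With arbitrary capacities, AGAP is as hard as packing integer programs [1]. As in the main result of [1], we therefore assume throughout that **all bins have capacity 1**. That result is a $(19+\varepsilon)$-approximation for instances in which $k_{\max}=\max_i|G_i|$ is at most $m/2$.

The bound on $k_{\max}$ ensures that an evicted item can be moved to a lightly loaded bin that its group does not use. It excludes, for instance, a sponsor who wants to appear in every break. Since a single group is always easy to pack, one might expect the bound to be an artifact of the analysis. We show that it is not, and we determine the price of removing it.

### 1.1 Our Results

A randomized algorithm is a $\rho$-approximation if it always returns a feasible solution, and the expected utility is at least $OPT/\rho$. We write $|I|$ for the encoding length of $I$, and logarithms are to base 2. The Exponential Time Hypothesis (ETH) and its gap version (Gap-ETH) are stated in Appendix A. Lower bounds for randomized algorithms use their randomized forms. Table 1 lists the results.

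| Instances | Time | Ratio | Lower bound |
|---|---|---|---|
| $k_{\max}\le m/2$ | polynomial | $19+\varepsilon$ [1] | |
| all | polynomial | $2^{O(\sqrt{\log m})}$ | no $2^{o(\sqrt{\log m})}$, under Gap-ETH |
| all | quasi-polynomial | $O(1)$ | no $O(1)$ in time $2^{O(\log^{1.1}\lvert I\rvert)}$, under ETH |
| sizes are multiples of $1/W$ | $\mathrm{poly}(\lvert I\rvert,W)$ | $O(\log m)$ | |

*Table 1: AGAP on identical bins. The last three rows are new, and their algorithms are randomized.*

In Section 2 we give a polynomial-time $2^{O(\sqrt{\log 2\Lambda})}$-approximation, where
$$\Lambda=\frac{m}{m-k_{\max}+1}\le m .$$
The ratio is constant when $k_{\max}\le m/2$, and it is always $2^{O(\sqrt{\log m})}$.

In Appendix A we show that the latter bound is optimal under Gap-ETH, up to the constant in the exponent. This holds already for group packing with unit profits. Under ETH, the same reduction rules out ratio $2^{\sqrt{\log m}/(\log\log m)^{c}}$ for some constant $c$.

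In Section 3 we obtain a constant ratio for all group cardinalities in quasi-polynomial time. Consequently, a super-constant lower bound cannot come from an NP-hardness proof, unless NP has randomized quasi-polynomial time algorithms.

The sizes in our hard instances have polynomially many bits. Section 4 shows that high precision is needed, by giving an $O(\log m)$-approximation in pseudo-polynomial time. We have not optimized any constants, and for $k_{\max}\le m/2$ the ratio of [1] is much better than ours.

**Technical Contribution** Both bounds come from a connection between AGAP and axis-parallel boxes. An item of size close to 1 leaves a small gap in its bin. A group with nearly $m$ items must fit its smallest items into such gaps. We describe the gaps of a solution by a *profile* of $d$ numbers, one for each of $d$ geometrically growing sets of bins. The profiles that suit a given group form a box in $\mathbb R^d$, so we are looking for a point that lies in many boxes.

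If the sets grow by a factor $Q$, then $d\approx\log m/\log Q$, and the coarse description loses a factor of about $Q$. We prove a piercing lemma that finds a suitable point with a further loss of $2^{O(d)}$. Its running time is $2^{O(d)}$ times a polynomial whose degree does not depend on $d$. The two losses balance at $d\approx\sqrt{\log m}$. Conversely, any family of boxes in $\mathbb R^d$ in which no point is covered more than $2^{O(d)}$ times can be simulated with $2^{O(d^2)}$ bins.

A second tool is a merging lemma that separates feasibility from utility. It combines any complete packing of a set of groups with any valuable partial assignment of their items, and loses only a constant factor.

### 1.2 Related Work

Besides the results mentioned above, Adany et al. [1] gave a randomized PTAS for a fixed number of bins, and proved that ratios below $e/(e-1)$ are NP-hard to achieve on identical bins. We know of no earlier super-constant lower bound for identical bins, and of no earlier $m^{o(1)}$-approximation for unrestricted groups.

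Sarpatwar, Schieber and Shachnai [21] obtained a constant ratio for AGAP with time windows, assuming that every group is small relative to its window. In *Group GAP*, items of one group may share a bin. Kulik et al. [19] gave a 6-approximation for it when each group has total size at most $m/2$, and Chen and Zhang [8] studied bin-independent profits. In that model even packing a single group is NP-hard, so the obstacle is of a different kind.

When the items of each group are identical and utilities do not depend on the bin, AGAP becomes the advertisement placement problem. Its ratio was improved from $3+\varepsilon$ [15] to $2+\varepsilon$ [16]. Minimizing the number of bins needed for all groups admits an asymptotic PTAS [12].

The closest precursor of our piercing lemma is due to Agarwal et al. [2]. For $\nu$ boxes in $\mathbb R^d$, they compute in time $\nu^{O(1+\log d)}$ a set of candidate points that preserves the piercing number up to a factor $2^{O(d)}$. Our application needs an exponent independent of $d$. The count of class sequences in our proof resembles the enumeration of vectors in [7, 1].

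Several other steps use known methods. Lemma 2.1 ends with the balanced coloring of [1], and Lemma 2.3 is randomized rounding with alteration, as in [3]. The LP rounding in Section 3 follows Karmarkar and Karp [18] and work on the discrepancy of permutations [5, 13]. Our hard boxes form a consistency graph in the style of [14], with subexponential parameters as in [6, 11]. Geometrically separated item sizes were used in [1, Theorem A.5] for non-identical bins.

## 2 Approximation Algorithm for AGAP

We discard groups that have more than $m$ items or an item larger than 1. We assume $m\ge3$, since otherwise the PTAS of [1, Theorem 3.2] applies. After computing $k_{\max}$ and $\Lambda$, we pad every group to exactly $m$ items, using items of size and utility zero.

A *packing* of a set $S$ of groups now maps each group of $S$ bijectively to the bins, with load at most 1 in each bin. If one exists, $S$ is *packable*. Let $s(G_i)$ be the total size of $G_i$.

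Fix an optimal packing, and let $S^*$ be its set of groups. For $T\subseteq S^*$, let $u^*(T)$ be the utility that it obtains from $T$. Let $V$ be the largest utility of a packing of a single group, which is computed by bipartite matching. Then $u^*(T)\le|T|\,V$.

**Definition 2.1** *A* draft *for $S$ assigns some of the items of the groups in $S$ to bins, so that each bin has load at most 2 and at most one item of each group. Its utility is the total utility of all assigned items.*

The algorithm tries a list of profiles (Section 2.1), and runs two phases for each of them.

**Selection Phase** Choose a set of groups that the profile certifies to be packable, together with a valuable draft for it.

**Merging Phase** Combine the packing and the draft into a valuable packing.

The list itself is constructed in Section 2.4.

### 2.1 Profiles

An item is *big* if its size exceeds $1/2$, and *small* otherwise. Let $\sigma_i(j)$ be the $j$-th smallest size in $G_i$. For $0\le z\le1/2$, let $b_i(z)$ be the number of items of $G_i$ larger than $1-z$.

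Fix an integer $Q\ge2$, and put $J=\lfloor m/3\rfloor$. Define
$$j_0=\min\{m-k_{\max},\,J-1\},\qquad j_1=j_0+1,\qquad j_{c+1}=\min\{Qj_c,\,J\}\quad(c\ge1).$$
Let $d$ be the first index with $j_d=J$. As $J/j_1\le\Lambda$, we have $d\le2+\log_Q\Lambda$.

**Definition 2.2** *A* profile *is a point $x\in[0,1/2]^d$. At $x$, group $i$ has $r=2d+1$* costs*:*
$$\frac{\sigma_i(j_c)}{x_c}\quad(c\in[d]),\qquad \frac{b_i(x_c)}{j_{c-1}+1/2}\quad(c\in[d]),\qquad \frac{s(G_i)}{J/2}.$$
*Here $0/0=0$, and $z/0=\infty$ for $z>0$. The $r$* total costs *of a set of groups are the corresponding sums over its members. The set is* $(\eta,\lambda)$-bounded *at $x$ if every cost of every member is at most $\eta$, and every total cost is at most $\lambda$.*

**Lemma 2.1** *If all total costs of $S$ at some profile $x$ are at most 1, then a packing of $S$ can be found in polynomial time.*

**Proof:** The total size is at most $J/2$, so there are fewer than $J$ big items. Place them in bins $1,2,\dots$, one per bin, in non-increasing order of size. For each $j\le J$, every group that has no big item in bin $j$ puts its $j$-th smallest item there. These items are small, since $\sigma_i(J)\le x_d\le1/2$.

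If $j\le j_0$, the added items have size zero. If $j_{c-1}<j\le j_c$, their total size is at most $\sum_{i\in S}\sigma_i(j_c)\le x_c$. Moreover, at most $j_{c-1}$ items are larger than $1-x_c$, so a big item in bin $j$ has size at most $1-x_c$. Hence the first $J$ bins are feasible.

Each group has $m-J$ items left, all small. Assign them to the remaining bins one group at a time, giving larger items to less loaded bins. Suppose two bins of loads $L\le L'$ receive sizes $t\ge t'$. Their loads then differ by at most $\max\{L'-L,\,t-t'\}$. By induction, any two of these loads differ by at most $1/2$. Their average is at most $(J/2)/(m-J)\le1/2$, so none exceeds 1. ∎

Apart from a few groups, the optimal solution meets this sufficient condition up to a factor $O(Q)$.

**Lemma 2.2** *For every $\eta\in(0,1/2]$ there are a profile $x^*$ and a set $E\subseteq S^*$, with $|E|\le 2d+5rQ/\eta$, such that $S^*\setminus E$ is $(\eta,5Q)$-bounded at $x^*$. The coordinates of $x^*$ are non-decreasing, and each is $1/2$ or $1-s_\ell$ for a big item $\ell$.*

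**Proof:** In the optimal packing, define the *gap* of a bin to be $1-s_\ell$ if it contains a big item $\ell$, and $1/2$ otherwise. The small items in a bin have total size at most twice its gap. Sort the bins by non-decreasing gap, and let $x^*_c$ be the gap of the $3j_c$-th bin.

Fix $c$, and consider the first $3j_c$ bins. At most two groups have more than $j_c$ big items in these bins; put them in $E$. Any other group $i\in S^*$ has $3j_c$ items there, of which fewer than $j_c$ are smaller than $\sigma_i(j_c)$. So it has at least $j_c$ small items of size at least $\sigma_i(j_c)$ in these bins. Summing over such groups gives
$$j_c\sum_i\sigma_i(j_c)\le 3j_c\cdot2x^*_c .$$
Thus the total costs of the first kind are at most 6.

Fewer than $3j_c$ bins have gap below $x_c^*$, so $\sum_{i\in S^*}b_i(x^*_c)<3j_c$. Since $j_c\le Q(j_{c-1}+1/2)$, the total costs of the second kind are at most $3Q$. The last total cost is at most $2m/J\le10$.

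We have removed at most $2d$ groups, and all total costs are now at most $5Q$. For each of the $r$ costs, at most $5Q/\eta$ remaining groups exceed $\eta$. Add them to $E$. ∎

### 2.2 Selection phase

The next lemma applies to arbitrary costs, and $r=0$ is allowed.

**Lemma 2.3** *Let $F$ be a set of groups, each with $r$ costs in $[0,\eta]$, where $\eta\le1/2$. Let $\lambda\ge1$. In randomized polynomial time one can find a set $S\subseteq F$ with all total costs at most 1, and a draft for $S$, with the following property. For every $R\subseteq F\cap S^*$ with all total costs at most $\lambda$, the expected utility of the draft is at least*
$$\frac{u^*(R)}{128\,\lambda(1+r\eta)}.$$

**Proof:** Denote the costs of group $i$ by $A_{1i},\dots,A_{ri}$. Solve the following LP over the groups of $F$ and their items, with $0\le y\le1$ and $z\ge0$.
$$\begin{array}{lll}
\max & \sum_{\ell,j}a_{\ell j}z_{\ell j}\\
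\text{s.t.} & \sum_j z_{\ell j}=y_i & \forall i,\ \ell\in G_i\\
& \sum_{\ell\in G_i}z_{\ell j}=y_i & \forall i,\ j\in[m]\\
& \sum_\ell s_\ell z_{\ell j}\le1 & \forall j\in[m]\\
& \sum_i A_{hi}y_i\le\lambda & \forall h\in[r]
\end{array}$$
The optimal packing restricted to $R$ shows that the LP value is at least $u^*(R)$.

Let $p=1/(64\lambda(1+r\eta))$. Independently for each $i$, put $i$ in $S$ with probability $py_i$. If it is chosen, draw a bijection from $G_i$ to the bins with marginals $z_{\ell j}/y_i$, using a Birkhoff decomposition. If a total cost of $S$ exceeds 1, return the empty set. Otherwise, empty every bin whose load exceeds 2, and return $S$ with the resulting draft.

Item $\ell\in G_i$ is sent to bin $j$ with probability $pz_{\ell j}$. Condition on this event. The other groups put expected load at most $p$ in bin $j$, so this load exceeds 1 with probability at most $1/64$.

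The $h$-th total cost of the other groups is a sum of independent variables in $[0,\eta]$. Its mean is at most $p\lambda\le1/4$, so its variance is at most $\eta p\lambda$. By Chebyshev's inequality and the union bound, one of these $r$ sums exceeds $1/2$ with probability at most $16r\eta p\lambda\le1/4$.

If neither failure occurs, $\ell$ stays in the draft. Hence the expected utility is at least $p/2$ times the LP value. ∎

### 2.3 Merging phase

**Lemma 2.4** *Given a packing $\pi$ of $S$ and a draft $\varphi$ for $S$ of utility $U$, one can find in randomized polynomial time a packing of a subset of $S$ with expected utility at least $U/7000$.*

**Proof:** Call the bins of $\pi$ *cells*. Since the bins are identical, the cells may be matched to the actual bins in any way. Let $\theta=1/24$ and $p=1/48$. Split $U=U_1+U_2+U_3$ according to the three kinds of drafted items below. We build one packing for each kind and return the best.

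**1. Items of groups with $s(G_i)>\theta m$.** There are fewer than 24 such groups in $S$. Take the one that contributes most to the draft, and extend its draft assignment to a bijection. This packing has utility at least $U_1/24$.

**2. Other items larger than $\theta$.** Form a bipartite multigraph between cells and bins. Each such item $\ell$ gives an edge $(\pi(\ell),\varphi(\ell))$ of weight $a_{\ell\varphi(\ell)}$. All degrees are at most 48, so by König's edge-coloring theorem some matching has weight at least $U_2/48$. Extend it to a bijection between cells and bins. This gives a packing of utility at least $U_2/48$.

**3. The remaining items.** Call these items *movable*. Make the following independent choices.

- *Retain* each group with probability $p$, and delete the others.
- *Mark* each movable item with probability $p$.
- Choose a uniformly random bijection $\psi$ from bins to cells. Cell $\psi(j)$ will be placed in bin $j$.

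A marked item of a retained group is *active*. The *source* of a movable item $\ell$ is the cell $\pi(\ell)$, and its *target* is the cell $\psi(\varphi(\ell))$. Its *partner* is the item of the same group in the target, possibly $\ell$ itself.

For a cell $C$, let $L(C)=L_1(C)+L_2(C)+L_3(C)$, where

- $L_1(C)$ is the total size of the items of retained groups in $C$;
- $L_2(C)$ is the total size of the active items with target $C$;
- $L_3(C)$ is the total size of the partners of the active items with source $C$.

We swap an active item $\ell$ with its partner if two conditions hold. First, $L\le1$ at both its source and its target. Second, neither cell is the source or target of another active item of the same group.

The swaps within a group are disjoint. A cell with $L>1$ takes part in no swap, and any other cell ends with load at most $L$. Thus the result is a packing.

Fix a movable item $\ell\in G_i$, and condition on its being active. The bijection $\psi$ is still uniform. Given $\psi$, any other group is retained with probability $p$, and any other item is active with probability at most $p$. The partner of $\ell$ is uniform in $G_i$, so its expected size is at most $\theta$. Also $s_\ell\le\theta$. Let $C$ be the source or the target of $\ell$.

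- The item of $G_i$ in $C$ is $\ell$ or its partner. Hence $\mathbb E[L_1(C)]\le\theta+p$.
- The items with target $C$ lie in a single bin of the draft. Hence $\mathbb E[L_2(C)]\le\theta+2p$.
- We claim that the partners of all movable items in $C$ have expected total size at most 3. This gives $\mathbb E[L_3(C)]\le\theta+3p$.

To prove the claim, note that the items of $C$ belong to distinct groups. If $C$ is the source of $\ell$, each partner is uniform in its group, so the expectation is at most $\sum_{g\in S}s(G_g)/m\le1$. If $C$ is the target, condition on $\psi(\varphi(\ell))=C$. The movable items of $C$ drafted to bin $\varphi(\ell)$ are their own partners, and have total size at most 1. Any other movable item of $C$ has a partner that is uniform among the other $m-1$ items of its group. These contribute at most $m/(m-1)\le2$, which proves the claim.

Therefore $\mathbb E[L(C)]\le3\theta+6p=1/4$. By Markov's inequality, the first condition fails with probability at most $1/2$.

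Distinct movable items of $G_i$ have distinct sources and distinct targets. Given $\psi$, at most two of them can violate the second condition for $\ell$, so it fails with probability at most $2p$.

Thus $\ell$ reaches bin $\varphi(\ell)$ with conditional probability at least $1/3$. The third packing has expected utility at least $p^2U_3/3=U_3/6912$. The lemma follows, since $24+48+6912<7000$. ∎

We combine the phases into a procedure $\mathrm{Round}(x,\eta,\lambda)$. It applies Lemma 2.3 to the groups whose costs at $x$ are all at most $\eta$. It packs the selected set by Lemma 2.1, and merges this packing with the draft by Lemma 2.4.

**Corollary 2.5** *Let $\eta\le1/2$ and $\lambda\ge1$. If $R\subseteq S^*$ is $(\eta,\lambda)$-bounded at $x$, then $\mathrm{Round}(x,\eta,\lambda)$ has expected utility $\Omega\big(u^*(R)/(\lambda(1+r\eta))\big)$.*

### 2.4 Finding a profile

Enumerating the candidates for $x^*$ would take about $N^d$ steps. The next lemma avoids this. A *box* is a product of nonempty closed bounded intervals. A set of points *pierces* a family of boxes if each box contains one of the points.

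**Lemma 2.6** *Given $\nu\ge1$ boxes in $\mathbb R^d$, one can compute a set $X$ of at most $36^d\nu^2$ points such that every subfamily with a common point is pierced by at most $8^d$ points of $X$. The running time is $2^{O(d)}$ times a fixed polynomial in the input length.*

**Proof:** Let $q=\lceil2\nu^{1/d}\rceil$, so that $2^d\nu\le q^d\le3^d\nu$. We build a tree of depth $d$. Each node holds a nonempty family of boxes, and the root holds all of them.

Consider a node at depth $c-1$ that holds $f$ boxes. Sort the $2f$ endpoints of their $c$-th sides, placing left endpoints first in case of ties, and rank them $1,\dots,2f$. Each box now spans an interval of ranks. If this interval contains rank $e$, then the $c$-th side of the box contains the endpoint of rank $e$. Boxes that have a common point also have a common rank.

Give a box *class* $t\ge0$ if the number of ranks in its interval lies in $(2f/q^{t+1},\,2f/q^t]$. The *grid* of class $t$ consists of the multiples of $\lceil2f/q^{t+1}\rceil$ in $[2f]$. It has at most $q^{t+1}$ ranks, and it meets every interval of class $t$.

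For each class $t$ and each rank $e$ of its grid, create a child holding the boxes of class $t$ whose intervals contain $e$, provided there are any. Label the child by $t$ and by the coordinate of the endpoint of rank $e$. The left endpoints of its boxes have distinct ranks in a window of at most $2f/q^t$ ranks ending at $e$. Hence the child holds at most $2f/q^t$ boxes.

The coordinates on the path to a leaf form a point that lies in all boxes of the leaf. Let $X$ be the set of these points.

Suppose that a leaf has class sequence $(t_1,\dots,t_d)$. Since the leaf is nonempty, $q^{t_1+\dots+t_d}\le2^d\nu\le q^d$, and so $\sum_ct_c\le d$. There are at most $\binom{2d}{d}\le4^d$ such sequences. Each belongs to at most $\prod_cq^{t_c+1}\le q^{2d}\le9^d\nu^2$ leaves. This bounds $|X|$. It also bounds the running time, as every node of depth less than $d$ has a child.

Now let $\mathcal K$ be a nonempty subfamily with a common point. Mark the root. At a marked node that holds members of $\mathcal K$, choose a rank $e^*$ common to these members. Each of them contains the nearest grid rank of its class on one of the two sides of $e^*$. We can therefore mark at most two children of each class that together hold all these members. Every member of $\mathcal K$ then lies in a marked leaf. Each class sequence has at most $2^d$ marked leaves, giving at most $8^d$ in total. ∎

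Let $B(i,\eta)$ be the set of profiles at which all costs of group $i$ are at most $\eta$, where $0<\eta\le1/2$. The last cost does not depend on the profile. The other conditions say that, for each $c$,
$$\sigma_i(j_c)/\eta\ \le\ x_c\ \le\ 1-\sigma_i\big(m-\lfloor\eta(j_{c-1}+1/2)\rfloor\big).$$
Hence $B(i,\eta)$ is a box or is empty.

---

**Algorithm 1** Polynomial-time algorithm for AGAP

1. Set $Q=2^{\lceil\sqrt{\log2\Lambda}\rceil}$, and define $d$ and $r$ as in Section 2.1.
2. Form all nonempty boxes $B(i,\eta)$ with $i\in[n]$ and $\eta\in\{2^{-1},2^{-2},\dots,2^{-\lceil\log2n\rceil}\}$.
3. Compute $X$ by Lemma 2.6. If there are no boxes, let $X=\emptyset$.
4. Run $\mathrm{Round}(x,\,1/2,\,10rQ+1)$ for each $x\in X$.
5. Return the best among these packings and the best packing of a single group.

---

We have $d=O(\sqrt{\log2\Lambda})$, so the running time is polynomial.

For the ratio, take $x^*$ and $E$ from Lemma 2.2 with $\eta=1/2$, and let $R=S^*\setminus E$. Then $u^*(E)=O(rQ)\cdot V$, and we may assume that $R\ne\emptyset$.

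For $i\in R$, let $\kappa_i\le1/2$ be the largest cost of $i$ at $x^*$. Let $\eta_i$ be the smallest value of $\eta$ in Step 2 that is at least $\kappa_i$. Then
$$\sum_{i\in R}\eta_i\le\sum_{i\in R}\Big(2\kappa_i+\frac1n\Big)\le10rQ+1 .$$
All boxes $B(i,\eta_i)$ with $i\in R$ contain $x^*$. By Lemma 2.6, for some $x\in X$ the set $R'=\{i\in R: x\in B(i,\eta_i)\}$ satisfies $u^*(R')\ge u^*(R)/8^d$.

At $x$, every cost of a group $i\in R'$ is at most $\eta_i$. Hence $R'$ is $(1/2,\,10rQ+1)$-bounded at $x$. By Corollary 2.5, the call for $x$ has expected utility $\Omega(u^*(R)/(8^dr^2Q))$. Since $OPT=u^*(E)+u^*(R)$, the ratio is $O(8^dr^2Q)$. We have shown the following.

**Theorem 2.7** *AGAP on identical bins admits a randomized polynomial-time $2^{O(\sqrt{\log2\Lambda})}$-approximation, where $\Lambda=m/(m-k_{\max}+1)$. In particular, the ratio is $2^{O(\sqrt{\log m})}$ for all group cardinalities.*

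## 3 Constant-Factor Approximation in Quasi-Polynomial Time

**Theorem 3.1** *AGAP on identical bins admits a randomized $O(1)$-approximation with running time $|I|^{O(\log^2m)}\cdot2^{O(\log^8m)}$.*

With this much time we can take $Q=2$, and guess both $x^*$ and the exceptional set $E$. The remaining task is to pack a constant fraction of $E$, whose members need not satisfy the condition of Lemma 2.1.

**Lemma 3.2** *Given a packable set $E$ of at most $k$ groups, one can compute a packing of a random subset of $E$ that contains each group with probability at least $1/16$. The running time is $m^{O(k^3\log(km))}\cdot\mathrm{poly}(|I|)$.*

**Proof:** Put $D=4k\big(1+\lfloor\log_{4/3}((k+1)m)\rfloor\big)$ and $H=2kD$. In each group, call the $H$ smallest small items *anchors*; if there are fewer than $H$ small items, all of them are anchors. Big items and anchors are *fixed*, and the other items are *free*. Number the $t_i$ free items of group $i$ in non-decreasing order of size.

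**1. Guessing and solving an LP.** Place the big items in distinct bins. Up to renaming the bins, this agrees with any packing of $E$. Enumerate the at most $m^{kH}$ placements of the anchors in which no bin has two fixed items of one group.

A *configuration* for bin $j$ consists of one free item from each group that has no fixed item in $j$, such that these items fit together with the fixed items of $j$. Consider variables $z_{j,C}\ge0$, one for each bin and configuration, subject to
$$\sum_Cz_{j,C}=1\ \text{ for each bin }j,\qquad \sum_{j}\sum_{C\ni\ell}z_{j,C}=1\ \text{ for each free item }\ell .$$
There are at most $m^{k+1}$ variables. Since $E$ is packable, some placement gives a feasible system. Take a basic solution of such a system. It has at most $(k+1)m$ positive variables.

**2. Rounding.** Let $N_i(a)$ be the sum of the variables whose configuration contains one of the first $a$ free items of group $i$. Initially $N_i(a)=a$. We repeat the following round until $z$ is integral.

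Suppose that $f$ variables are fractional, and freeze the others. A bin with a fractional variable has at least two, so at most $f/2$ bin equations involve fractional variables. For each group $i$, list the fractional variables whose configuration contains a free item of $i$, ordered by the number of that item. Cut the list into consecutive blocks of exactly $4k$ variables, ignoring the remainder. There are at most $f/4$ blocks in all.

Move to a vertex of the polytope in $[0,1]^f$ defined by preserving the bin equations and the sum of each block. At most $3f/4$ variables remain fractional. A prefix of a list consists of whole blocks and fewer than $4k$ further variables, so each $N_i(a)$ changes by at most $4k$.

There are at most $D/(4k)$ rounds. At the end every bin has one configuration, and
$$N_i(a)\le a+D\qquad\text{for all }i\text{ and }a.\tag{1}$$
An item may occur in several chosen configurations, so we regard each occurrence as a *slot* of that item's size. Group $i$ has exactly $t_i$ slots, one in each bin where it has no fixed item. In each bin, the slots and fixed items have total size at most 1.

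Order the slots of group $i$ by item number. By (1), fewer than $a+D$ of them have number below $a$. So for $a\le t_i-D$, free item $a$ fits in the $(a+D)$-th slot; assign it there. With $D_i=\min\{D,t_i\}$, this leaves $D_i$ items unassigned and $D_i$ slots empty.

**3. Placing the leftover items.** Retain each group independently with probability $1/8$. Call a bin *roomy for $i$* if the slots and fixed items of the retained groups other than $i$ have total size at most $1/2$ there. By Markov's inequality, a given bin fails to be roomy for $i$ with probability at most $1/4$.

A group with free items has exactly $H$ anchors. By Markov's inequality again, with probability at least $1/2$ at least $H/2=kD$ of them lie in bins that are roomy for it. This event is independent of whether the group itself is retained. *Keep* a retained group if it has no free items or if this event occurs, and delete all other groups. Each group is kept with probability at least $1/16$.

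Each kept group $i$ now picks $D_i$ bins that are roomy for $i$ and contain an anchor of $i$. No bin is picked twice; this is possible because every group with $D_i>0$ has at least $kD$ choices. Group $i$ moves these $D_i$ anchors into its empty slots. They fit, since an anchor is no larger than any free item of its group. It then puts its $D_i$ unassigned items in the vacated places.

A picked bin holds a small item of the picking group and at most $1/2$ from the other groups. In any other bin, the load is at most the total size of the original slots and fixed items. Every kept group has exactly one item in each bin, so we have a packing. ∎

If $E$ is not packable, all systems in Step 1 may be infeasible, and we then return the empty packing. In every case the output is feasible.

**Proof of Theorem 3.1:** Set $Q=2$, so that $d$ and $r$ are $O(\log m)$. Apply Lemma 2.2 with $\eta=1/r$. Then $|E|\le k$, where $k=2d+10r^2=O(\log^2m)$.

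First, run $\mathrm{Round}(x,1/r,10)$ for each of the at most $(N+1)^d$ candidates $x$ for $x^*$. By Corollary 2.5, one of these calls has expected utility $\Omega(u^*(S^*\setminus E))$.

Second, enumerate all sets $F$ of at most $k$ groups. For each, compute a packing of a random subset $F'\subseteq F$ by Lemma 3.2. Independently, compute a draft by applying Lemma 2.3 to $F$ with no costs and $\lambda=1$. Restrict the draft to $F'$, and apply Lemma 2.4. For $F=E$, the expected utility is at least $u^*(E)/(128\cdot16\cdot7000)$.

The best packing found has expected utility $\Omega(OPT)$. There are $|I|^{O(\log^2m)}$ calls, and each takes time at most $2^{O(\log^8m)}\mathrm{poly}(|I|)$. ∎

## 4 Approximating AGAP with Sizes of Bounded Precision

Ad lengths are typically multiples of a common unit. In this case we can afford to enumerate rounded profiles.

**Theorem 4.1** *Suppose that the bins have capacity 1 and all sizes are multiples of $1/W$, for an integer $W\ge2$. Then AGAP admits a randomized $O(\log2\Lambda)$-approximation in time polynomial in $|I|$ and $W$.*

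**Proof:** Apply Lemma 2.2 with $Q=2$ and $\eta=1/4$. Then $|E|=O(d)$, so $u^*(E)=O(d)\cdot V$.

Every nonzero coordinate of $x^*$ is at least $1/W$. Round each of them down to a power of 2. No cost more than doubles, so $S^*\setminus E$ is $(1/2,20)$-bounded at the rounded profile.

This profile is a non-decreasing sequence of length $d$ over a set of $\lceil\log W\rceil+1$ values. There are at most $2^{d+\lceil\log W\rceil}=O(mW)$ such sequences. Run $\mathrm{Round}(x,1/2,20)$ for each of them, and compare with the best single group. By Corollary 2.5, the ratio is $O(d)=O(\log2\Lambda)$. ∎

## A Hardness Results

In *Gap-3SAT*$(\varepsilon,\Delta)$ we are given a 3-CNF formula with $M$ clauses, in which each variable occurs in at most $\Delta$ clauses. We must distinguish satisfiable formulas from those in which every assignment violates at least $\varepsilon M$ clauses. We use the following statements, in the forms given in [11, Section 1].

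- **ETH** (see [17]). For some $\delta>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{\delta M})$.
- **Gap-ETH** [10, 20]. For some $\delta,\varepsilon,\Delta>0$, Gap-3SAT$(\varepsilon,\Delta)$ cannot be solved in time $O(2^{\delta M})$.
- **Quasi-linear PCP theorem** [4, 9]. For some $\varepsilon,\Delta,a>0$, 3SAT with $M_0$ clauses reduces in polynomial time to Gap-3SAT$(\varepsilon,\Delta)$ with $O(M_0\log^aM_0)$ clauses.

By the last statement, ETH rules out time $2^{O(M/\log^{a+1}M)}$ for the corresponding gap problem.

**Theorem A.1** *The following hold for AGAP on identical bins, even if every group has $m$ items and every item has utility $1/m$ in every bin.*

*(i) Under Gap-ETH, for every $t$ there is $c>0$ such that no algorithm with running time $O(|I|^t)$ has ratio $2^{c\sqrt{\log m}}$ for all large $m$. In particular, no polynomial-time algorithm has ratio $2^{o(\sqrt{\log m})}$.*

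*(ii) Under ETH, there is a constant $c$ such that no polynomial-time algorithm has ratio $2^{\sqrt{\log m}/(\log\log m)^c}$ for all large $m$.*

*(iii) Under ETH, no algorithm with running time $2^{O(\log^{1.1}|I|)}$ has a constant ratio.*

*The same holds for randomized algorithms under the randomized hypotheses.*

We first show that groups can simulate boxes.

**Lemma A.2** *Let $K\ge2$ be an integer, and let $B_1,\dots,B_n$ be boxes in $\mathbb R^d$ with endpoints in $[A]$. Put $m=K+K^2+\dots+K^d$. In time polynomial in $n$, $m$ and $A$ one can construct groups $G_1,\dots,G_n$ of $m$ items each, for $m$ unit bins, such that:*

*(a) any set of at most $K$ groups whose boxes have a common point is packable;*

*(b) the boxes of any packable set of groups have a common point in $[A]^d$.*

**Proof:** For $c\in[d]$ and $v\in[A]$, let
$$g_c(v)=(2K)^{(c-1)A+v-dA-1}.$$
As $(c,v)$ increases lexicographically, these numbers grow by a factor $2K$ at each step. The largest is $1/(2K)$.

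Write $B_i=\prod_c[\alpha_{ic},\beta_{ic}]$. For each *level* $c\in[d]$, group $G_i$ contains

- $K^{c-1}$ *blockers* of size $1-g_c(\beta_{ic})$, and
- $(K-1)K^{c-1}$ *fillers* of size $g_c(\alpha_{ic})/K$.

Thus each group has exactly $m$ items.

(a) Let $v$ be a common point of the boxes, which we may take to be integral. Reserve $K^c$ bins for level $c$. Give each group its own $K^{c-1}$ of these bins for its level-$c$ blockers, and put its level-$c$ fillers in the other reserved bins. Each of these bins holds at most one blocker, of size at most $1-g_c(v_c)$. It also holds at most $K$ fillers, each of size at most $g_c(v_c)/K$. So its load is at most 1.

(b) Suppose that two packed groups $i,i'$ have disjoint boxes. After possibly exchanging them, $\beta_{ic}<\alpha_{i'c}$ for some $c$. The level-$c$ blockers of $G_i$ occupy $K^{c-1}$ bins. Group $G_{i'}$ has an item in every bin, so it has at least $K^{c-1}$ items of size at most $g_c(\beta_{ic})$.

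Its blockers are too large for this. So are its fillers of level $c$ and above, which have size at least $2g_c(\beta_{ic})$. Only $\sum_{c'<c}(K-1)K^{c'-1}=K^{c-1}-1$ items remain, a contradiction.

Hence the boxes of a packable set intersect pairwise. The largest left endpoint in each coordinate then gives a common point. ∎

**Lemma A.3** *Fix $\varepsilon$ and $\Delta$. Let $M$ be sufficiently large, and let $2\le q\le M^{1/10}$ be an integer. An instance of Gap-3SAT$(\varepsilon,\Delta)$ with $M$ clauses can be transformed, in deterministic time $2^{O(M/q)}$, into a number $K$ and an AGAP instance of the form in Theorem A.1 with $\log m=\Theta(M/q)$, such that:*

- *if the formula is satisfiable, then $OPT\ge K/2$;*
- *if every assignment violates at least $\varepsilon M$ clauses, then $OPT\le K\cdot2^{-\gamma\sqrt{\log m}/q^4}$, where $\gamma=\varepsilon/(12\Delta)$.*

*The implied constants do not depend on $q$.*

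**Proof:** Let $d=\lfloor\sqrt{M/(q\log q)}\rfloor$, so that $q\le d\le M$. Put $K=q^d$. There are at most $3M$ variables. After adding dummy variables, split them into $d$ blocks of $\lceil3M/d\rceil\le4M/d$ variables each. Identify the assignments to a block with $[A]$, where $A=2^{\lceil3M/d\rceil}$. A point of $[A]^d$ is then an assignment to all variables.

For $\tau\in[q]^d$, let $T(\tau)=\{c:\tau_c=1\}$. Call $\tau$ *short* if $|T(\tau)|\le2d/q$. By Markov's inequality, at least $K/2$ vectors are short. Say that $\tau$ *covers* a clause if all variables of the clause lie in blocks of $T(\tau)$.

We create a box for each short $\tau$ and each assignment to the blocks of $T(\tau)$ that satisfies all clauses covered by $\tau$. For $c\in T(\tau)$, the $c$-th side of the box is the single value assigned to block $c$. Its other sides are $[1,A]$. Distinct boxes with the same $\tau$ are disjoint.

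Apply Lemma A.2, and give each item utility $1/m$. Then $OPT$ is the largest number of groups in a packable set. There are at most $K\cdot2^{8M/q}$ boxes, and $A\le2^{4M/q}$. Also $K^d\le m\le2K^d$, so $\log m=\Theta(d^2\log q)=\Theta(M/q)$. This gives the time bound.

If the formula is satisfiable, a satisfying assignment lies in exactly one box for each short $\tau$. There are between $K/2$ and $K$ such boxes, and by Lemma A.2(a) their groups are packable.

In the other case, consider a packable set. By Lemma A.2(b), its boxes contain a common assignment $v$. In particular, they come from distinct vectors $\tau$, and none of these vectors covers a clause violated by $v$.

The assignment $v$ violates at least $\varepsilon M$ clauses. A clause meets at most three blocks, and a block meets at most $4\Delta M/d$ clauses. We can therefore choose greedily at least $\varepsilon d/(12\Delta)=\gamma d$ violated clauses whose sets of blocks are pairwise disjoint. A uniformly random $\tau\in[q]^d$ covers each of them with probability at least $q^{-3}$, independently. Hence the packable set has at most
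$$K(1-q^{-3})^{\gamma d}\le K\cdot2^{-\gamma d/q^3}$$
groups. Finally, $\log m\le d^2\log q+1\le d^2q^2$, so $d\ge\sqrt{\log m}/q$. ∎

**Proof of Theorem A.1:** The optima in the two cases of Lemma A.3 differ by a factor of at least
$$\Gamma=2^{\gamma\sqrt{\log m}/q^4-1}.$$
An algorithm with ratio $\rho<\Gamma/2$ distinguishes the two cases. This includes randomized algorithms: one run obtains at least $OPT/(2\rho)$ with probability at least $1/(2\rho)$, so $O(\rho)\le2^{O(M/q)}$ runs suffice. It remains to choose $q$.

(i) The reduction and the algorithm together take time $2^{O((t+1)M/q)}$. Choose a constant $q$ for which this is $O(2^{\delta M})$, and let $c=\gamma/(2q^4)$. Then $2^{c\sqrt{\log m}}<\Gamma/2$ for large $M$, so such an algorithm contradicts Gap-ETH.

(ii) Let $q=\lceil\log^{a+1}M\rceil$. The total time is $2^{O(M/\log^{a+1}M)}$. Since $\log\log m=\Theta(\log M)$, the stated ratio with $c=4a+5$ is below $\Gamma/2$ for large $M$. This contradicts ETH.

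(iii) Let $q=\lfloor M^{1/10}\rfloor$. Then $\sqrt{\log m}/q^4=\Omega(M^{0.05})$, so $\Gamma$ tends to infinity. Since $\log|I|=O(M^{0.9})$, the total time is $2^{O(M^{0.99})}$, which again contradicts ETH. ∎
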